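# On calmness and hidden Lipschitz stability in convex bilevel programming

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C31, 90C30, 49J53.

*Key words and phrases.* Bilevel programming, calmness, Aubin property, uniform quadratic growth, partial Legendre transform.

**Abstract**

We study bilevel programs whose follower minimizes a twice continuously differentiable function, convex in the follower's variable, over a fixed closed convex set. Calmness of the perturbed generalized equation is a mild constraint qualification for such programs, and it allows the lower level solution set to jump. We show that these jumps are caused by the choice of the leader's variable. Suppose that the lower level Hessian in that variable is bounded above, which is no restriction locally. Then an explicit change of that variable gives an equivalent program with a jointly convex lower level. Calmness holds if and only if the new lower level has quadratic growth locally uniformly in the parameter, and in this case the new solution mapping has the Aubin property. Hölder calmness of order $\gamma\in(1/2,1)$ yields Hölder stability of order $2-1/\gamma$. Both the threshold and the exponent are sharp for this transformation. For compact feasible sets it follows that the original lower level has uniform quadratic growth exactly when calmness holds and the value function has a locally Lipschitz gradient.

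## 1 Introduction

A convex bilevel program is a problem of the form

$$\min\{F(x,y)\mid y\in S(x)\},\qquad S(x):=\arg\min_y\{f(x,y)\mid y\in C\}. \tag{1}$$

In this paper $C\subseteq\mathbb R^m$ is nonempty, closed and convex, and $W\supseteq C$ is open and convex. The function $f:\mathbb R^n\times W\to\mathbb R$ is twice continuously differentiable and convex in $y$, and $F$ is locally Lipschitz. We write $\varphi(x):=\inf_{y\in C}f(x,y)$ for the value function and

$$M(v):=\{(x,y)\in\mathbb R^n\times C\mid v\in\nabla_yf(x,y)+N_C(y)\} \tag{2}$$

for the perturbation mapping, so that $M(0)=\operatorname{gr}S$.

Henrion and Surowiec [10] compared calmness of $M$ with the partial calmness and the uniformly weak sharp minima of Ye and Zhu [21]. Their results indicate that calmness of $M$ is much less restrictive. It holds, for instance, when the follower solves a linear program with costs affine in $x$, and then $S$ is typically discontinuous.

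Algorithms for followers with nonunique solutions are often analyzed under a seemingly much stronger hypothesis. This is an error bound or quadratic growth that is uniform in $x$ (e.g., [3, Section 4], [20, Assumption 3.1]). It makes $S$ Lipschitz continuous, and so it excludes even $f(x,y)=xy$ on a compact interval, the standard example of a discontinuous reduced objective [3, Example 3.1].

Two examples in [10] suggest that the two hypotheses are closer than they appear. Example 3.9 there has $f(x,y)=xy$, and its solution mapping jumps. Example 3.4 has $f(x,y)=\frac12y^2-xy$, and its solution mapping is linear. Yet the substitution $x\mapsto y-x$ turns the first gradient $\nabla_yf$ into the second. Such a substitution changes $S$ drastically, but it has no effect on calmness of $M$. We therefore ask:

*Is every follower with a calm perturbation mapping a Lipschitz stable follower written in unsuitable coordinates?*

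We show that the answer is yes. It suffices to replace $x$ by

$$\xi=rx-\nabla_xf(x,y)$$

with $r$ large. This change of variables is global if $\nabla^2_{xx}f$ is bounded above, and it is always available locally. The result is again a program of the form (1), with the same set $C$. We prove the following.

- $M$ is calm if and only if the new lower level has uniform quadratic growth (Theorem 3.5). Thus calmness of $M$ has an exact value function counterpart, namely a uniformly weak sharp minimum of order two for the new problem.
- Calmness of order $\gamma\in(1/2,1]$ gives the new solution mapping the Aubin property of order $2-1/\gamma$. Neither number can be improved (Theorem 3.4, Examples 3.6 and 3.7).
- $M$ has the Aubin property if and only if the new lower level has a unique solution that is locally Lipschitz in the parameter and in tilt perturbations (Theorem 3.8).
- For compact $C$, calmness on all of $\operatorname{gr}S$ reduces (1) exactly to the unconstrained minimization of a locally Lipschitz function of $n$ variables (Corollary 3.9). Theorem 3.11 gives consequences in the original variables.

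The transformation is built from classical ingredients. It is the partial conjugation of a saddle function [17, Sections 33 and 37], and for $f(x,y)=\langle x,y\rangle$ it reduces to Minty's parametrization [14] of $\operatorname{gr}N_C$. Minty's theorem relies on the parameter reaching every tilt of the follower's objective. Here the parameter may enter nonlinearly and in few directions, and the new solution sets need not be singletons.

The closest stability results known to us are those of Gfrerer and Outrata [8] and of Gfrerer and Mordukhovich [7]. They derive the Aubin property or uniform error bounds from metric subregularity together with further conditions on directional derivatives and coderivatives. In the variable $\xi$ no further condition is needed, and the Hölder case is covered as well. The Moreau envelope reformulation of [2] is different in kind, since it regularizes in $y$ and leaves $S$ unchanged. To our knowledge, the equivalence with calmness and the Hölder threshold are new.

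## 2 Basic Concepts and Notation

All norms are Euclidean, $\mathbb B(z,\varepsilon)$ is a closed ball, and $d(z,\emptyset)=\infty$. We abbreviate $z=(x,y)$ and fix $\bar z=(\bar x,\bar y)\in\operatorname{gr}S$.

**Definition 2.1.** *Let $\gamma\in(0,1]$. A multifunction $\Phi$ has the **Aubin property of order $\gamma$** at $(\bar u,\bar w)\in\operatorname{gr}\Phi$ if there are $\kappa,R>0$ with*

$$d(w,\Phi(u'))\le\kappa\|u-u'\|^\gamma\qquad\forall u,u'\in\mathbb B(\bar u,R)\ \ \forall w\in\Phi(u)\cap\mathbb B(\bar w,R).$$

*It is **calm of order $\gamma$** if this holds with $u'=\bar u$. The order is omitted when $\gamma=1$. It is **inner semicontinuous** at $(\bar u,\bar w)$ if $d(\bar w,\Phi(u))\to0$ as $u\to\bar u$.*

Since $d(w,\Phi(\bar u))\le\|w-\bar w\|$, the restriction on $u$ in the calmness estimate can be dropped after shrinking the ball around $\bar w$.

**Definition 2.2.** *The lower level has a **uniform error bound of order $\gamma$** at $\bar z$ if there are $\ell>0$ and a neighborhood $\mathcal U$ of $\bar z$ with*

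$$d(y,S(x))\le\ell\|v\|^\gamma\qquad\forall v\in\mathbb R^m\ \ \forall(x,y)\in M(v)\cap\mathcal U.$$

*It has **uniform quadratic growth** at $\bar z$ if there are $\alpha>0$ and a neighborhood $\mathcal U$ of $\bar z$ with*

$$S(x)\ne\emptyset\quad\text{and}\quad f(x,y)-\varphi(x)\ge\alpha\,d(y,S(x))^2\qquad\forall(x,y)\in\mathcal U,\ y\in C.$$

The uniform error bound of order one is also called Robinson stability [7]. The next lemma is essentially known; see [1], [5] for the relation between error bounds and growth. We include the proof because we need uniformity in $x$.

**Lemma 2.3.** *If $M$ is calm of order $\gamma$ at $(0,\bar z)$ and $S$ has the Aubin property of order $\theta$ at $\bar z$, then a uniform error bound of order $\gamma\theta$ holds at $\bar z$. Moreover, the following are equivalent:*

1. *$M$ is calm at $(0,\bar z)$ and $S$ has the Aubin property at $\bar z$.*
2. *The lower level has a uniform error bound of order one at $\bar z$.*
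3. *The lower level has uniform quadratic growth at $\bar z$.*

*Proof.* Let $\kappa$ and $K$ be the constants for $M$ and $S$. Take $z=(x,y)\in M(v)$ close to $\bar z$, and let $(x_0,y_0)$ be a nearest point of $M(0)$, at distance $\delta$. Then $\delta\le\kappa\|v\|^\gamma$ and $\delta\le\|z-\bar z\|\le1$. Hence

$$d(y,S(x))\le\delta+d(y_0,S(x))\le\delta+K\delta^\theta\le(1+K)\kappa^\theta\|v\|^{\gamma\theta}.$$

This proves the first assertion, and also that 1 implies 2.

Assume 2. Calmness of $M$ is immediate. If $y\in S(x')$, then

$$(x,y)\in M\big(\nabla_yf(x,y)-\nabla_yf(x',y)\big), \tag{3}$$

so $S$ has the Aubin property and 1 holds. In particular, $\delta:=d(y,S(x))\to0$ as $(x,y)\to\bar z$.

To obtain 3, take $(x,y)$ near $\bar z$ with $y\in C$. Let $y'$ minimize $f(x,\cdot)+\|\cdot-y\|^2/(2\ell)$ over $C$. Comparison with the projection of $y$ onto $S(x)$ gives $\|y'-y\|\le\delta$, so $(x,y')\in\mathcal U$. Since $(x,y')\in M((y-y')/\ell)$, we have $d(y',S(x))\le\|y-y'\|$. Thus $\delta\le2\|y-y'\|$ and

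$$f(x,y)-\varphi(x)\ge f(x,y)-f(x,y')\ge\frac{\|y-y'\|^2}{2\ell}\ge\frac{\delta^2}{8\ell}.$$

Finally, assume 3. If $(x,y)\in M(v)\cap\mathcal U$ and $y^*$ is the projection of $y$ onto $S(x)$, then convexity gives

$$\alpha\|y-y^*\|^2\le f(x,y)-f(x,y^*)\le\langle v,y-y^*\rangle. \tag{4}$$

Hence 2 holds with $\ell=1/\alpha$. □

In some places we assume that

$$C=\{y\mid g_i(y)\le0\ \ (i=1,\dots,p)\} \tag{5}$$

with convex, twice continuously differentiable $g_i$. We then put $L:=f+\sum_i\lambda_ig_i$. The condition LICQ means that the active gradients $\nabla g_i(\bar y)$ are linearly independent. Under LICQ there is a unique multiplier $\lambda$, and SSOSC means that $\nabla^2_{yy}L(\bar z,\lambda)$ is positive definite on

$$T:=\{w\mid\langle\nabla g_i(\bar y),w\rangle=0\text{ whenever }\lambda_i>0\}.$$

**Theorem 2.4** ([10, proof of Theorem 3.5]; see also [16, Theorem 4.1]). *Under (5), LICQ and SSOSC imply that $M$ has the Aubin property at $(0,\bar z)$.*

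## 3 Calmness and stability of the transformed problem

### 3.1 A change of the upper level variable

Throughout Sections 3.1–3.4 we assume that, for some $\rho\ge0$,

$$\nabla^2_{xx}f(x,y)\preceq\rho I\qquad\forall(x,y)\in\mathbb R^n\times W. \tag{6}$$

For the local study of $M$ and $S$ at $\bar z$ this is no restriction. Indeed, we may intersect $C$ and $W$ with suitable balls around $\bar y$ and replace $f$ by $f(\pi(x),y)$, where $\pi$ is smooth, compactly supported and equal to the identity near $\bar x$. Then (6) holds, and no set $M(v)$ changes near $\bar z$.

Fix any $r>\rho$, put $\mu:=r-\rho$, and define

$$\Psi(x,y):=\big(rx-\nabla_xf(x,y),\,y\big),\qquad \hat f(\xi,y):=\max_{x\in\mathbb R^n}\Big\{\langle\xi,x\rangle+f(x,y)-\frac r2\|x\|^2\Big\}. \tag{7}$$

We call $\min\{\hat f(\xi,y)\mid y\in C\}$ the *transformed lower level*. Its solution mapping, value function and perturbation mapping are denoted by $\hat S$, $\hat\varphi$ and $\hat M$. We put $\hat z=(\bar\xi,\bar y):=\Psi(\bar z)$.

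**Proposition 3.1.** *The mapping $\Psi$ is a $C^1$ diffeomorphism of $\mathbb R^n\times W$ onto itself. The function $\hat f$ is twice continuously differentiable and jointly convex, and*

$$\hat M(v)=\Psi(M(v))\qquad\forall v\in\mathbb R^m. \tag{8}$$

*If $(\xi_i,y_i)=\Psi(x_i,y_i)\in\hat M(v_i)$ for $i=1,2$, then*

$$\mu\|x_1-x_2\|^2\le\langle\xi_1-\xi_2,x_1-x_2\rangle+\langle v_1-v_2,y_1-y_2\rangle, \tag{9}$$

*and consequently*

$$\langle v_1-v_2,y_1-y_2\rangle\ge-\frac1{4\mu}\|\xi_1-\xi_2\|^2. \tag{10}$$

*Proof.* The function $Q(x,y):=f(x,y)-\frac r2\|x\|^2$ is strongly concave in $x$ with modulus $\mu$. Hence the maximum in (7) is attained at a unique point $X(\xi,y)$, characterized by $\Psi(X(\xi,y),y)=(\xi,y)$. So $\Psi$ is bijective. The matrix $P:=rI-\nabla^2_{xx}f$ is positive definite, so the inverse of $\Psi$ is $C^1$.

The chain rule and stationarity of $X(\xi,y)$ give

$$\nabla_\xi\hat f(\xi,y)=X(\xi,y),\qquad\nabla_y\hat f(\xi,y)=\nabla_yf(X(\xi,y),y).$$

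Thus $\hat f$ is $C^2$ and (8) holds. As a supremum of functions convex in $(\xi,y)$, it is jointly convex.

We have $\nabla_xQ(x_1,y_1)=-\xi_1$, and $y_2$ minimizes $Q(x_2,\cdot)-\langle v_2,\cdot\rangle$ over $C$. Therefore

$$Q(x_2,y_2)+\langle v_2,y_1-y_2\rangle\le Q(x_2,y_1)\le Q(x_1,y_1)+\langle\xi_1,x_1-x_2\rangle-\frac\mu2\|x_1-x_2\|^2.$$

Exchanging the indices and adding gives (9). Minimizing over $x_1-x_2$ gives (10). □

By (8), $\Psi$ maps the local and global solutions of (1) onto those of

$$\min\{F(\Psi^{-1}(\xi,y))\mid y\in\hat S(\xi)\}.$$

Since $\Psi$ and $\Psi^{-1}$ are locally Lipschitz, $M$ is calm of order $\gamma$ at $(0,\bar z)$ exactly when $\hat M$ is so at $(0,\hat z)$. The same applies to the Aubin property.

We record two more facts. First, (9) with $v_1=v_2=0$ shows that on $\operatorname{gr}\hat S$ the old variable depends on $\xi$ alone:

$$x=\chi(\xi),\qquad\|\chi(\xi_1)-\chi(\xi_2)\|\le\mu^{-1}\|\xi_1-\xi_2\|. \tag{11}$$

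Second, let $B$ be the $m\times n$ Jacobian of $\nabla_yf$ with respect to $x$. Implicit differentiation gives $\nabla_yX=P^{-1}B^T$. Hence, at corresponding points,

$$\nabla^2_{yy}\hat f=\nabla^2_{yy}f+BP^{-1}B^T. \tag{12}$$

**Example 3.2.** Take $f(x,y)=xy$ and $C=[0,2]$ as in [10, Example 3.9], and let $r=1$. Then $\xi=x-y$ and $\hat f(\xi,y)=\frac12(\xi+y)^2$. The mapping $S$ jumps at $0$, whereas $\hat S(\xi)$ is the projection of $-\xi$ onto $[0,2]$.

Partial calmness does not survive the transformation. Recall that it requires a local solution to minimize $F+c(f-\varphi)$ locally on $\mathbb R^n\times C$ for some $c>0$. For $F(x,y)=x$ it holds at the local solution $(0,1)$, because $f-\varphi\ge|x|/2$ nearby. In the new variables the penalized objective is locally $(\xi+y)+\frac c2(\xi+y)^2$, which has no local minimum at $(-1,1)$.

### 3.2 Calmness and uniform quadratic growth

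Calmness turns an approximate solution into an exact one, but possibly at a different parameter. Inequality (10) allows us to return to the desired parameter while trading the size of the residual against the displacement of $y$. We alternate these two steps, in the manner of the Lyusternik–Graves iteration (see [4]).

**Proposition 3.3.** *Let $\gamma\in(1/2,1]$, $\theta:=2-1/\gamma$ and $\kappa,R>0$. There are $K,\varepsilon>0$, depending only on $\gamma,\kappa,R,\mu$, with the following property. Suppose that $v_0\in\mathbb R^m$ satisfies*

$$d(\zeta,\hat M(v_0))\le\kappa\|v-v_0\|^\gamma\qquad\forall v\in\mathbb B(v_0,R)\ \ \forall\zeta\in\hat M(v)\cap\mathbb B(\hat z,R). \tag{13}$$

*Then for all $(\xi_0,y_0)\in\hat M(v_0)\cap\mathbb B(\hat z,\varepsilon)$ and $\xi\in\mathbb B(\bar\xi,\varepsilon)$ there is some $y$ with*

$$(\xi,y)\in\hat M(v_0),\qquad\|y-y_0\|\le K\|\xi-\xi_0\|^\theta.$$

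*For $\gamma=1$ one can take $K=1+\kappa/\mu$.*

*Proof.* Put

$$c:=\frac{(2\kappa)^{1/\gamma}}{4\mu}+\frac12,\qquad K:=\frac c{1-2^{-\theta}}.$$

Choose $\varepsilon\in(0,1/2]$ with $(\varepsilon/\kappa)^{1/\gamma}\le R$ and $2\varepsilon+K(2\varepsilon)^\theta\le R$. We may assume $\xi\ne\xi_0$. Let $\delta_k:=2^{-k}\|\xi-\xi_0\|$, so that $\delta_k\le2\varepsilon\le1$. We construct points $(\xi_k,y_k)\in\hat M(v_0)$ with

$$\|\xi_k-\xi\|\le\delta_k,\qquad\|y_{k+1}-y_k\|\le c\,\delta_k^\theta. \tag{14}$$

Suppose that the points up to index $k$ have been found. Set

$$s:=\Big(\frac{\delta_k}{2\kappa}\Big)^{1/\gamma}\le R,\qquad\tau:=\frac{4\mu s^2}{\delta_k^2}.$$

Let $y'$ be the minimizer over $C$ of the strongly convex function

$$\hat f(\xi,\cdot)-\langle v_0,\cdot\rangle+\frac\tau2\|\cdot-y_k\|^2.$$

Then $(\xi,y')\in\hat M(v')$ with $v':=v_0-\tau(y'-y_k)$. Applying (10) to $(\xi,y')$ and $(\xi_k,y_k)$ gives $\tau\|y'-y_k\|^2\le\delta_k^2/(4\mu)$. Hence

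$$\|y'-y_k\|\le\frac{\delta_k^2}{4\mu s}=\Big(c-\frac12\Big)\delta_k^\theta,\qquad\|v'-v_0\|=\tau\|y'-y_k\|\le s.$$

Moreover,

$$\|(\xi,y')-\hat z\|\le2\varepsilon+c\sum_{j=0}^k\delta_j^\theta\le2\varepsilon+K\delta_0^\theta\le R.$$

So (13) applies. Since $\hat M(v_0)$ is closed, it contains a point $(\xi_{k+1},y_{k+1})$ within distance $\kappa s^\gamma=\delta_k/2$ of $(\xi,y')$. As $\delta_k\le\delta_k^\theta$, this completes the induction.

By (14), $\xi_k\to\xi$, and $y_k$ converges to some $y$ with $\|y-y_0\|\le K\delta_0^\theta$. Closedness gives $(\xi,y)\in\hat M(v_0)$. □

**Theorem 3.4.** *Assume (6), and let $M$ be calm of order $\gamma\in(1/2,1]$ at $(0,\bar z)$. Then $\hat S$ has the Aubin property of order $2-1/\gamma$ at $\hat z$, and the transformed lower level has a uniform error bound of order $2\gamma-1$ at $\hat z$.*

*Proof.* The mapping $\hat M$ is calm of order $\gamma$, so (13) holds with $v_0=0$. Proposition 3.3 gives the first assertion. The second follows from Lemma 2.3, applied to $\hat f$. □

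The case $\gamma=1$ answers the question posed in the introduction.

**Theorem 3.5.** *Assume (6). For every $r>\rho$ the following are equivalent:*

1. *$M$ is calm at $(0,\bar z)$.*
2. *The transformed lower level has a uniform error bound of order one at $\hat z$.*
3. *The transformed lower level has uniform quadratic growth at $\hat z$.*

*Each of them implies that $\hat S$ has the Aubin property at $\hat z$.*

*Proof.* Statement 1 is equivalent to calmness of $\hat M$. By Theorem 3.4 it implies the Aubin property of $\hat S$. Now apply Lemma 2.3 to $\hat f$. □

The next two examples show that Theorem 3.4 is sharp.

**Example 3.6.** Consider the follower $f(x,y)=-x^2y$, $C=[0,1]$ of [13, Example 4.5], with $W=(-1,2)$, $r>2$ and $\bar z=(0,0)$. Here $S(0)=[0,1]$, and $S(x)=\{1\}$ for $x\ne0$. If $(x,y)\in M(v)$ and $y<1$, then $v\le-x^2$. Hence $d((x,y),M(0))\le|x|\le|v|^{1/2}$, and $M$ is calm of order $1/2$.

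However, $\xi=(r+2y)x$, so $\hat S(\xi)=\{1\}$ for $\xi\ne0$. Thus $\hat S$ is not even inner semicontinuous at $\hat z$.

**Example 3.7.** Let $\gamma\in(1/2,1)$, $q:=1/\gamma$ and $\beta\in(2-q,1)$. Take $C=[-1,1]$, $W=(-2,2)$, $\bar z=(0,0)$ and

$$f(x,y):=\int_0^yh(\sigma(s)-x)\,ds,\qquad h(t):=\operatorname{sgn}(t)|t|^q,\qquad\sigma(s):=\operatorname{sgn}(s)|s|^{1/\beta}.$$

The derivative $\nabla_yf=h(\sigma(y)-x)$ is $C^1$ and increasing in $y$. The substitution $t=\sigma(s)$ and Fubini's theorem give

$$\nabla^2_{xx}f(x,y)=\beta\int_0^{\sigma(y)}h''(t-x)\,|t|^{\beta-1}\,dt.$$

Since $(2-q)+(1-\beta)<1$, there are conjugate exponents $a,b\in(1,\infty)$ with $h''\in L^a_{\rm loc}$ and $|t|^{\beta-1}\in L^b_{\rm loc}$. By Hölder's inequality and continuity of translations, the last integral is continuous. It is bounded on $\mathbb R\times W$ because $|h''(t)|$ decreases in $|t|$. So $f$ satisfies all our assumptions.

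Near $\bar z$, the relation $(x,y)\in M(v)$ implies $|\sigma(y)-x|=|v|^\gamma$, and $(\sigma(y),y)\in M(0)$. Hence $M$ is calm of order $\gamma$.

On $\operatorname{gr}S$ we have $|y|=|x|^\beta$ for small $x$, and therefore

$$|\nabla_xf(x,y)|\le q|x|^{q-1+\beta}=o(|x|).$$

Thus $\xi=(r+o(1))x$ on $\operatorname{gr}S$. Together with (11) this gives $d(0,\hat S(\xi))\sim|\xi/r|^\beta$ as $\xi\to0$. So $\hat S$ has no Aubin property of order greater than $\beta$.

Also, $(rx,0)\in\hat M(v)$ with $|v|=|x|^q$, which excludes uniform error bounds of order greater than $\gamma\beta$. Since $\beta$ can be arbitrarily close to $2-1/\gamma$, both exponents in Theorem 3.4 are optimal.

### 3.3 The Aubin property of the perturbation mapping

Under calmness alone the sets $\hat S(\xi)$ need not be singletons, as $f\equiv0$ shows. Stable uniqueness corresponds to the Aubin property of $M$. Put

$$\Sigma(\xi,v):=\arg\min_y\{\hat f(\xi,y)-\langle v,y\rangle\mid y\in C\}=\{y\mid(\xi,y)\in\hat M(v)\}.$$

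**Theorem 3.8.** *Assume (6). The following are equivalent:*

1. *$M$ has the Aubin property at $(0,\bar z)$.*
2. *$\Sigma$ is single-valued and Lipschitz on a neighborhood of $(\bar\xi,0)$.*

*If $C$ has the form (5) and LICQ holds at $\bar y$, they are also equivalent to SSOSC for the transformed lower level at $\hat z$. In terms of the original data, this condition reads*

$$T\cap\ker\nabla^2_{yy}L(\bar z,\lambda)\cap\ker B^T=\{0\}. \tag{15}$$

*Proof.* Assume 2. If $(\xi,y)\in\hat M(v)$, then $(\xi,\Sigma(\xi,v'))\in\hat M(v')$, and the two points differ by at most a constant times $\|v-v'\|$. This gives 1.

Assume 1. There are $\kappa,R>0$ such that (13) holds with $\gamma=1$ for every $v_0\in\mathbb B(0,R)$. Let $(\xi,v)$ and $(\xi',v')$ be close to $(\bar\xi,0)$, and let $y\in\Sigma(\xi,v)$ be close to $\bar y$. Some $(\xi_0,y_0)\in\hat M(v')$ lies within $\kappa\|v-v'\|$ of $(\xi,y)$. Proposition 3.3 with $v_0=v'$ then gives

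$$d(y,\Sigma(\xi',v'))\le K\|\xi-\xi'\|+(1+K)\kappa\|v-v'\|. \tag{16}$$

In particular, $\Sigma(\xi,v)$ contains a point $y$ close to $\bar y$ whenever $(\xi,v)$ is close to $(\bar\xi,0)$.

Uniqueness follows by Kenderov's argument [12]. Let $\tilde y\in\Sigma(\xi,v)$ be arbitrary. By (16) there are $y_t\in\Sigma(\xi,v+t(\tilde y-y))$ with $y_t\to y$ as $t\downarrow0$. Inequality (10) gives $\langle\tilde y-y,y_t-\tilde y\rangle\ge0$, and in the limit $\tilde y=y$. Now (16) yields 2.

Suppose that LICQ holds. Both lower levels have the same multiplier $\lambda$. Put $\hat L(y):=\hat f(\bar\xi,y)+\sum_i\lambda_ig_i(y)$. By (12),

$$\nabla^2\hat L(\bar y)=\nabla^2_{yy}L(\bar z,\lambda)+BP^{-1}B^T.$$

Both terms are positive semidefinite, so SSOSC for $\hat f$ is (15). By Theorem 2.4, applied to $\hat f$, it implies 1.

Conversely, assume 2 with Lipschitz constant $\ell$. By LICQ, the set $Y:=\{y\mid g_i(y)=0\text{ whenever }\lambda_i>0\}$ is a manifold near $\bar y$. It contains points $y_k\to\bar y$ at which all other constraints are strictly satisfied. For large $k$ and $y\in Y$ near $y_k$ we have $y=\Sigma(\bar\xi,\nabla\hat L(y))$. Hence $\|w\|\le\ell\|\nabla^2\hat L(y_k)w\|$ for all $w$ tangent to $Y$ at $y_k$. In the limit the same inequality holds at $\bar y$ for all $w\in T$, which gives (15). □

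Conditions 2 and 3 of [10, Theorem 3.5] are LICQ with SSOSC, and surjectivity of $B$. Under LICQ they are the two extreme ways of satisfying (15). In the variable $\xi$ they become the same condition.

### 3.4 Compact feasible sets

If $C$ is compact, then $\hat S(\xi)\ne\emptyset$ for all $\xi$. The mapping $\chi$ from (11) is then defined on all of $\mathbb R^n$, and we put

$$J(\xi):=\min\{F(\chi(\xi),y)\mid y\in\hat S(\xi)\}. \tag{17}$$

**Corollary 3.9.** *Assume (6). Let $C$ be compact, and let $M$ be calm at $(0,z)$ for every $z\in\operatorname{gr}S$. Then $\hat S$ is locally Lipschitz in the Hausdorff metric, $J$ is locally Lipschitz, and $\inf J$ is the optimal value of (1). If $\xi$ is a local (global) minimizer of $J$ and $y$ attains the minimum in (17), then $(\chi(\xi),y)$ is a local (global) solution of (1).*

*If $M$ has the Aubin property at all these points, then $\xi\mapsto(\chi(\xi),\hat S(\xi))$ is a bijection of $\mathbb R^n$ onto $\operatorname{gr}S$ that is locally Lipschitz in both directions.*

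*Proof.* Let $\Xi$ be a closed ball. By Theorem 3.5, finitely many open sets on which quadratic growth holds cover the compact set $\operatorname{gr}\hat S\cap(\Xi\times C)$. On the rest of $\Xi\times C$, the continuous function $\hat f-\hat\varphi$ is bounded away from zero. Hence quadratic growth holds on all of $\Xi\times C$ with one constant. By (4) and (3), applied to $\hat f$, the mapping $\hat S$ is Lipschitz on $\Xi$. By (11), so is $J$.

Every $(x,y)\in\operatorname{gr}S$ satisfies $F(x,y)\ge J(rx-\nabla_xf(x,y))$, and every value of $J$ is a value of $F$ on $\operatorname{gr}S$. This proves the assertions on minimizers. The last assertion follows from Theorem 3.8. □

Lower level regularity at *every* parameter is in general not a generic property [11]. In Example 3.2, no tilt of $f$ removes the jump. In the variable $\xi$, however, the classical Sard argument of [19] gives SSOSC at all parameters simultaneously.

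**Corollary 3.10.** *Assume (6). Let $C$ be compact and of the form (5), with LICQ at each of its points, and let $f$ and the $g_i$ be $C^{n+2}$. Then, for almost every $a\in\mathbb R^m$, the follower with objective $f(x,y)-\langle a,y\rangle$ satisfies (15) on its whole solution graph. Hence all conclusions of Corollary 3.9 hold for it.*

*Proof.* For $I\subseteq\{1,\dots,p\}$, let $Y_I$ be the manifold of points of $W$ at which the $g_i$, $i\in I$, vanish and have independent gradients. The mapping

$$(x,y,\lambda)\mapsto\nabla_yf(x,y)+\sum_{i\in I}\lambda_i\nabla g_i(y)$$

from the $(n+m)$-dimensional manifold $\mathbb R^n\times Y_I\times\mathbb R^I$ to $\mathbb R^m$ is $C^{n+1}$. By Sard's theorem its critical values form a null set.

Suppose that some $w\ne0$ violates (15) at a solution for the tilt $a$, and take $I=\{i\mid\lambda_i>0\}$. Then $w$ is orthogonal to the range of the derivative of this mapping, so $a$ is a critical value. □

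We now return to the original variables. The function

$$\psi(x):=\frac r2\|x\|^2-\varphi(x)=\max_{y\in C}\Big\{\frac r2\|x\|^2-f(x,y)\Big\}$$

is finite and strongly convex. Under calmness, its subdifferential accounts for all the irregularity of $S$.

**Theorem 3.11.** *Assume (6), and let $C$ be compact. Then*

$$S(x)=\bigcup_{\xi\in\partial\psi(x)}\hat S(\xi)\qquad\forall x\in\mathbb R^n, \tag{18}$$

*and the following statements hold.*

1. *Let $M$ be calm of order $\gamma>1/2$ at $(0,\bar z)$. Then $S$ is inner semicontinuous at $\bar z$ if and only if $\varphi$ is differentiable at $\bar x$.*
2. *The original lower level has uniform quadratic growth at $\bar z$ if and only if $M$ is calm at $(0,\bar z)$ and $\varphi$ has a Lipschitz gradient near $\bar x$. For jointly convex $f$ the condition on $\varphi$ is automatic.*
3. *If $M$ is calm at $(0,z)$ for every $z\in\operatorname{gr}S$, then $x\mapsto\min\{F(x,y)\mid y\in S(x)\}$ belongs to $BV_{\rm loc}(\mathbb R^n)$.*

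*Proof.* If $y\in S(x)$, then $rx-\nabla_xf(x,y)\in\partial\psi(x)$. This gives the inclusion $\subseteq$ in (18). It also shows that $\xi\in\partial\psi(\chi(\xi))$ for all $\xi$. If $\xi\in\partial\psi(x)$, strict convexity therefore forces $x=\chi(\xi)$, and so $\hat S(\xi)\subseteq S(x)$.

*Statement 1.* Let $\varphi$ be differentiable at $\bar x$. If $x_k\to\bar x$ and $\xi_k\in\partial\psi(x_k)$, then $\xi_k\to\bar\xi$. By (18) and Theorem 3.4,

$$d(\bar y,S(x_k))\le d(\bar y,\hat S(\xi_k))\to0.$$

Conversely, let $S$ be inner semicontinuous at $\bar z$. For any differentiability points $x_k\to\bar x$ of $\psi$, choose $y_k\in S(x_k)$ with $y_k\to\bar y$. Then $\nabla\psi(x_k)=rx_k-\nabla_xf(x_k,y_k)\to\bar\xi$. By [17, Theorem 25.6], $\partial\psi(\bar x)=\{\bar\xi\}$, so $\varphi$ is differentiable at $\bar x$. This direction does not use calmness.

*Statement 2.* If $M$ is calm and $\nabla\varphi$ is Lipschitz near $\bar x$, then locally $S=\hat S\circ\nabla\psi$. By Theorem 3.5, $S$ has the Aubin property, and Lemma 2.3 gives uniform quadratic growth.

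Conversely, uniform quadratic growth implies calmness of $M$ and the Aubin property of $S$. For $x$ near $\bar x$ there is then some $y\in S(x)$ near $\bar y$, and $S$ is inner semicontinuous at $(x,y)$. By the argument above, $\nabla\varphi(x)$ exists, and it equals $\nabla_xf(x,\cdot)$ at every point of $S(x)$. The Aubin property now shows that $\nabla\varphi$ is Lipschitz near $\bar x$.

If $f$ is jointly convex, then both $\varphi$ and $\frac r2\|\cdot\|^2-\varphi$ are convex, so $\varphi$ has a Lipschitz gradient.

*Statement 3.* By (18), the function in question equals $J\circ\nabla\psi$ almost everywhere. The gradient of a finite convex function is locally bounded and belongs to $BV_{\rm loc}$ [6, Section 6.3]. Composition with the locally Lipschitz function $J$ preserves this property. □

The necessity of the conditions on $\varphi$ in statements 1 and 2 is of a familiar kind; compare [20, Proposition 3.2]. The new part is their sufficiency. In Example 3.6 the value function $\varphi(x)=-x^2$ is smooth, so statement 1 fails for $\gamma=1/2$.

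### 3.5 Equilibrium constraints and moving feasible sets

A local version of Theorem 3.5 holds without a gradient structure. Let $D\subseteq\mathbb R^m$ be closed and convex, let $G$ be a $C^1$ mapping, and put

$$M_G(v):=\{(x,y)\mid v\in G(x,y)+N_D(y)\}.$$

Fix $\bar z\in M_G(0)$, and write $B:=\nabla_xG(\bar z)$ and $H:=\nabla_yG(\bar z)$. The linear substitution $\xi=x-B^Ty$ leads to the solution mapping

$$\tilde S(\xi):=\{y\mid0\in G(\xi+B^Ty,y)+N_D(y)\}.$$

**Proposition 3.12.** *Suppose that $\langle Hw,w\rangle\ge0$ for all $w$. Then $M_G$ is calm at $(0,\bar z)$ if and only if there is $\ell>0$ with*

$$d(y,\tilde S(x-B^Ty))\le\ell\|v\|\qquad\text{for all $v$ and all }(x,y)\in M_G(v)\text{ near }\bar z.$$

*In this case $\tilde S$ has the Aubin property at $(\bar x-B^T\bar y,\bar y)$.*

*Proof.* The estimate clearly implies calmness. Conversely, assume calmness and put $\Theta(x,y):=(y,-G(x,y))$. If $\Theta(x,y)+(p_1,p_2)\in\operatorname{gr}N_D$, then

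$$(x,y+p_1)\in M_G\big(G(x,y+p_1)-G(x,y)+p_2\big).$$

Hence $p\mapsto\{z\mid\Theta(z)+p\in\operatorname{gr}N_D\}$ is calm at $(0,\bar z)$. Under this condition, [9, Theorem 4.1] states that the limiting normal cones satisfy

$$N_{M_G(0)}(\bar z)\subseteq\nabla\Theta(\bar z)^TN_{\operatorname{gr}N_D}(\Theta(\bar z)).$$

Thus every limiting normal to $M_G(0)$ at $\bar z$ has the form $(B^Tw,\,u+H^Tw)$ with $u\in D^*N_D(\Theta(\bar z))(w)$. Coderivatives of maximal monotone mappings are positive semidefinite [15, Theorem 2.1], so $\langle u,w\rangle\ge0$.

Let $(\xi^*,0)$ be a limiting normal to $\operatorname{gr}\tilde S$ at the reference point. Then $(\xi^*,-B\xi^*)\in N_{M_G(0)}(\bar z)$. Hence $\xi^*=B^Tw$ and $-BB^Tw=u+H^Tw$ with $u,w$ as above. Taking the inner product with $w$ gives $-\|\xi^*\|^2\ge0$, so $\xi^*=0$. By the Mordukhovich criterion [18, Theorem 9.40], $\tilde S$ has the Aubin property. The error bound follows as in the first step of the proof of Lemma 2.3. □

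The proposition applies to the Karush–Kuhn–Tucker system of a convex follower with $C^2$ constraints $g(x,y)\le0$ that depend on $x$. One takes $G=(\nabla_yL,-g)$ and $D=\mathbb R^m\times\mathbb R^p_+$. The Jacobian in $(y,\lambda)$ has symmetric part $\operatorname{diag}(\nabla^2_{yy}L,0)\succeq0$. In this setting both the calmness assumption and the new variable involve the multiplier.

## 4 A floating obstacle problem

Consider the discrete obstacle control problem of [10, Section 4],

$$\min\Big\{\frac12\|y-y_d\|^2+\frac c2\|x\|^2\ \Big|\ y\in S(x)\Big\},\qquad S(x):=\arg\min_y\{\langle y,Ay\rangle-\langle Ex,y\rangle\mid y\in\mathbb R^m_+\}, \tag{19}$$

with $c>0$, target $y_d$ and control matrix $E$. In [10] the matrix $A$ is positive definite. We assume only that it is symmetric and positive semidefinite.

A typical instance is a string with free ends, for which $\langle y,Ay\rangle=\sum_{i<m}(y_{i+1}-y_i)^2$, with forces acting on the first $n\ge1$ nodes. The kernel of $A$ consists of the constant vectors. Consequently $S(x)$ is empty if $\sum_ix_i>0$, a half-line if $\sum_ix_i=0$, and a singleton if $\sum_ix_i<0$. The degenerate case cannot be ignored: for a positive constant target, the solution of (19) is $(x,y)=(0,y_d)$.

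Here $\rho=0$, and with $r=1$ formula (7) gives

$$\xi=x+E^Ty,\qquad\hat f(\xi,y)=\langle y,Ay\rangle+\frac12\|\xi-E^Ty\|^2.$$

The mapping $M$ is calm by [10, Theorem 3.5, condition 1]. By Theorem 3.5, $\hat S$ therefore has the Aubin property at every point of its graph, for all such $A$ and $E$.

For the string we have $\ker A\cap\ker E^T=\{0\}$, so (15) holds everywhere. At $(0,y_d)$ with $n<m$, this is so although SSOSC and surjectivity of $B=-E$ both fail. The transformed lower level is an ordinary obstacle problem with the positive definite matrix $A+\frac12EE^T$. In mechanical terms, a spring has been attached to each controlled node, and $x=\xi-E^Ty$ is the force it exerts. Problem (19) becomes

$$\min_{\xi\in\mathbb R^n}\ \frac12\|\hat S(\xi)-y_d\|^2+\frac c2\|\xi-E^T\hat S(\xi)\|^2$$

with a single-valued, globally Lipschitz mapping $\hat S$. Local and global solutions of the two problems correspond exactly, and no regularization parameter has to be sent to zero.

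## 5 Conclusions

For a smooth convex follower with a fixed feasible set, calmness of the perturbation mapping is uniform quadratic growth after an explicit change of the leader's variable (Theorem 3.5). In the same sense, its Aubin property is Lipschitz stable unique solvability (Theorem 3.8). Hölder calmness retains a stability interpretation precisely for orders above $1/2$.

The reformulation concerns the optimistic problem (1), since it does not preserve the fibres $S(x)$ over which a pessimistic leader maximizes. An upper level constraint $x\in\Omega$ becomes the implicit constraint $\chi(\xi)\in\Omega$. For feasible sets that depend on $x$, we have obtained only the local primal-dual statement of Section 3.5.
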